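# A note on the length of cutting-plane proofs for clique family inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pêcher and Wagler bounded the Chvátal-rank of a clique family inequality $(\mathcal Q,p)$ by $\min\{r,p-r\}$, where $r=|\mathcal Q|\bmod p$. The same bound holds for its *length*, the total number of Chvátal-Gomory cuts needed to derive it from the clique and nonnegativity constraints. For all coprime $0<r<p$, we exhibit a clique family facet of a web with length at least $r(p-r)/p$. Thus, for length, the bound is within a factor two of optimal, and it is exact if $\min\{r,p-r\}<\sqrt p$. For $p=2r\pm1$, our facets have length $p/4+O(\sqrt p)$, although their Chvátal-rank is at most two. We deduce that the largest length of a facet of an $n$-node quasi-line graph is $\Theta(\sqrt n)$, and that webs attain this order.

Let $P$ be a rational polytope. An inequality $cx\le b$ with integral $c$ and $b$ is a *Chvátal-Gomory cut*, or simply a *cut*, for $P$ if $cx<b+1$ holds on $P$ [4]. Cuts keep all integer points of $P$. The *Chvátal-rank* of an inequality is the number of rounds needed to make it valid when each round adds all available cuts.

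One can also count the cuts themselves [2, 5]. Consider sequences $P=P_0\supseteq P_1\supseteq\dots\supseteq P_T$ in which $P_t$ arises by adding one cut for $P_{t-1}$. The *length* of an inequality is the least $T$ such that it is valid for some such $P_T$. Nonnegative combinations are free, and the coefficients of the cuts are unrestricted. The length is at least the Chvátal-rank, and it is a lower bound on the number of cuts generated by any Chvátal-Gomory cutting-plane algorithm that certifies the inequality.

For a graph $G=(V,E)$, write $x(U)=\sum_{v\in U}x_v$. We always start from
$$\mathrm{QSTAB}(G)=\{x\ge0:\ x(Q)\le1\text{ for all cliques }Q\},$$
whose integer hull is the stable set polytope $\mathrm{STAB}(G)$. A *facet of $G$* is a facet-defining inequality of $\mathrm{STAB}(G)$. A *root* of an inequality is a stable set satisfying it with equality.

Given a family $\mathcal Q$ of cliques and a positive integer $p$, write $|\mathcal Q|=p\delta+r$ with $0\le r<p$, and put
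$$a=p-r,\qquad m=\min\{r,a\}.$$
Let $V_p$ be the set of nodes covered at least $p$ times by $\mathcal Q$, and $V_{p-1}$ the set of nodes covered exactly $p-1$ times. The *clique family inequality* $(\mathcal Q,p)$ is
$$a\,x(V_p)+(a-1)\,x(V_{p-1})\le a\delta. \tag{1}$$
Added to $\mathrm{QSTAB}(G)$, these inequalities give $\mathrm{STAB}(G)$ whenever $G$ is *quasi-line*, that is, whenever every neighborhood is a union of two cliques [6]. Examples are the *webs* $W_n^k$, $n\ge2k$, with node set $\mathbb Z_n$ and edges between nodes at cyclic distance less than $k$. They have clique number $\omega=k$ and stability number $\alpha=\lfloor n/k\rfloor$.

Pêcher and Wagler [11] derived (1) by a chain of roundings and obtained the bound $m\le p/2$ on its Chvátal-rank. They suggested that facets of webs might reach $p/2$. For quasi-line graphs, the best published lower bound that we know, on rank or on length, is two: Oriolo [10] observed it for a facet of Giles and Trotter [7]. Liebling et al. [9] found facets of webs with arbitrarily large coefficients, but these have rank one [11]. Lower bounds on length are known for other systems [5, 12]. The closest in spirit is due to Gocht, Nordström and Yehudayoff [8], who showed that one saturation step, a special split cut, can require many roundings when the input has large coefficients.

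We show that webs require $r(p-r)/p\ge m/2$ cuts, so that the chain of roundings cannot be shortened by more than half in general (Corollary 6). Next we show that half of it can indeed be saved, asymptotically, for inequalities associated with subwebs when $r$ is close to $p/2$ (Theorem 7). Finally, we bound the length of all facets of a quasi-line graph by $O(\min\{\alpha,\omega\})$ and prove a matching lower bound for every web (Theorems 9 and 10).

**The length of clique family inequalities.** We associate with $(\mathcal Q,p)$ the affine functions
$$z=x(V_p\cup V_{p-1})-\delta,\qquad f=az-x(V_{p-1}).$$
Both have integer coefficients, and (1) reads $f\le0$. Let $[i,j]$ denote the inequality
$$f\le i(1-z)+jz.$$
Nonnegativity gives $[0,a]$. Summing the clique constraints of $\mathcal Q$ gives $p\,x(V_p)+(p-1)x(V_{p-1})\le|\mathcal Q|$, which is $[r,0]$. So both hold on $\mathrm{QSTAB}(G)$. The first lemma is the argument of [11], arranged to use one cut per step.

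**Lemma 1** *Let $0\le i\le r$ and $0\le j\le a$ be integers. If a polytope $P\subseteq\mathrm{QSTAB}(G)$ satisfies $[i,j]$, then (1) can be derived from $P$ with at most $i+j$ cuts. In particular, (1) has length at most $m$.*

**Proof:** If $i\ge1$, combine $[i,j]$ and $[0,a]$ with weights $1-\mu$ and $\mu=1/(a+i-j)\in(0,1]$. This gives $f-(j-i+1)z\le(1-\mu)i<i$, so $[i-1,j]$ is a cut.

If $j\ge1$, combine $[i,j]$ and $[r,0]$ in the same way, with $\mu=1/(r+j-i)$. This gives $f-(i-j+1)(1-z)<j$, so $[i,j-1]$ is a cut. After $i+j$ steps we reach $[0,0]$, which is (1). □

A *circular interval graph* has cyclically ordered nodes and a family $\mathcal I$ of cyclic intervals, including the singletons, such that two nodes are adjacent exactly if they share an interval. For $W_n^k$, take the intervals with at most $k$ nodes. The following fact goes back to Bartholdi, Orlin and Ratliff [1]; see also [6].

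**Lemma 2** *In a circular interval graph, let $x\ge0$ satisfy $x(I)\le1$ for all $I\in\mathcal I$. If $t=x(V)$ is a positive integer, then $x$ is a convex combination of stable sets of size $t$.*

**Proof:** Divide the circle $\mathbb R/t\mathbb Z$ into consecutive half-open arcs of lengths $x_v$. Choose $\theta$ uniformly in $[0,1)$ and select the nodes whose arcs meet $\theta+\mathbb Z$. The arcs of an interval $I$ contain at most one of these $t$ points. Hence we obtain a stable set of size $t$, and it contains $v$ with probability $x_v$. □

For $0<r<p$, $\delta\ge9p$ and $q=p\delta+r$, consider the web
$$W=W_{2q}^{2p-1}$$
and the family $\mathcal Q$ of the $q$ cliques $\{2i,\dots,2i+2p-2\}$. Even nodes are covered $p$ times and odd nodes $p-1$ times, so $(\mathcal Q,p)$ is
$$a\sum_{v\text{ even}}x_v+(a-1)\sum_{v\text{ odd}}x_v\le a\delta. \tag{2}$$
A set is stable in $W$ exactly if all its *gaps*, the differences between cyclically consecutive elements, are at least $2p-1$.

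**Lemma 3** *If $\gcd(p,r)=1$, then (2) is a facet of $W$.*

**Proof:** Let $cx=b$ hold for all roots of (2). Rotations by an even number of positions map roots to roots.

A set of $\delta$ even nodes with $\delta-1$ gaps $2p$ and one gap $2p+2r$ is a root. It remains one if the node preceding the long gap is advanced by two. Thus $c$ has a constant value $\lambda$ on the even nodes, and $b=\lambda\delta$.

Next, start at an even node and take $2a$ gaps $2p-1$, followed by $\delta+1-2a\ge1$ gaps $2p$. These gaps sum to $2q$. The resulting set has $\delta+1$ nodes, of which $a$ are odd, so it is a root. If $v$ is its last odd node, replacing $v,\,v+2p-1$ by $v+1,\,v+2p$ gives another root. Hence $c_v=c_{v+2p}$ for all odd $v$. As $\gcd(p,q)=1$, the vector $c$ has a constant value $\mu$ on the odd nodes.

Finally, $(\delta+1-a)\lambda+a\mu=\lambda\delta$ gives $a\mu=(a-1)\lambda$. So $cx=b$ is a multiple of the equation defined by (2). □

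Let $x^0$ have value $1/p$ on even nodes and $0$ on odd nodes. The even nodes induce $W_q^p$, so $x^0\in\mathrm{QSTAB}(W)$. Moreover,
$$f(x^0)=\gamma:=\frac{r(p-r)}p .$$
The main step is to show that every cut removing $x^0$ has a large slack on some stable set of size $\delta$. The idea that separating inequalities must be large also underlies the rank bound of Rothvoß and Sanità [13].

**Lemma 4** *Let $cx\le b$ be integral and valid for $\mathrm{STAB}(W)$, and let $cx^0>b$. Then $W$ has a stable set $S$ with $|S|=\delta$ and $c(S)\le b-(\delta-8p)$.*

**Proof:** Extend $c$ periodically to $\mathbb Z$. Call $v$ *light* if $v$ is odd and $c_v<c_{v-1}$. Put $\tau(v)=0$ if $v$ is light and $\tau(v)=1$ otherwise. Define $d(v)=0$ for $v<0$ and, for $v\ge0$,
$$d(v)=\min\{d(v-2p)+\tau(v),\ d(v-2p-1)+1,\ d(v-2p+1)+1\}. \tag{3}$$
Then $d(v)\le d(v-2p\pm1)+1$ for all integers $v$. We claim that also
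$$|d(v)-d(v-1)|\le1,\qquad 0\le d(v)-d(v-2p)\le\tau(v). \tag{4}$$
This is clear for $v<0$. For $v\ge0$, induction gives $d(v-2p\pm1)+1\ge d(v-2p)$, so (3) yields the second assertion. The first follows from
$$d(v)\le d(v-1-2p)+1\le d(v-1)+1,\qquad d(v-1)\le d(v-2p)+1\le d(v)+1.$$
Put $L=\delta-4p$. We distinguish two cases.

*Case 1: $d(v)<4p$ for some $v\ge2p(L+1)$.* Trace (3) backwards from $s_L=v$ to obtain $s_0<s_1<\dots<s_L$. Fewer than $4p$ steps have cost one, and only these can have a difference $2p\pm1$ instead of $2p$. In particular, $s_j>2p(j+1)-4p\ge0$ for $j\ge1$, so all $L$ steps can be made. Also, $s_L-s_0<2pL+4p$.

Let $J$ be the set of indices $j\in\{1,\dots,L\}$ for which the step from $s_{j-1}$ to $s_j$ has cost zero. Then $|J|>\delta-8p$. For $j\in J$, the node $s_j$ is light and $s_j-s_{j-1}=2p$.

Continue with $s_j=s_{j-1}+2p-1$ for $L<j<\delta$. The closing gap is
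$$s_0+2q-s_{\delta-1}>2p\delta-(2pL+4p)-(4p-1)(2p-1)=2p-1.$$
Thus $S=\{s_0,\dots,s_{\delta-1}\}$, taken modulo $2q$, is a stable set of size $\delta$.

Replace $s_j$ by $s_j-1$ for all $j\in J$. Only gaps equal to $2p$ can shrink, and only by one, so the resulting set $S'$ is stable. Since $c$ is integral, $b\ge c(S')\ge c(S)+|J|$, as required.

*Case 2: $d(v)\ge4p$ for all $v\ge2p(L+1)$.* We construct a point of $\mathrm{STAB}(W)$ violating $cx\le b$, which is impossible.

The function $\psi(i)=\min\{1,d(2i+1)/(4p)\}$ equals $0$ for $i<0$ and $1$ for $i\ge q-p$. Hence there is a function $\varphi$ on $\mathbb Z$ that satisfies $\varphi(i+q)=\varphi(i)+1$ and agrees with $\psi$ for $-p\le i<q$. The differences
$$\varepsilon_i=\varphi(i)-\varphi(i-1),\qquad \eta_i=\varphi(i)-\varphi(i-p)$$
have period $q$, and the $\varepsilon_i$ sum to $1$ over a period. By (4),
$$|\varepsilon_i|\le\frac1{2p},\qquad 0\le\eta_i\le\frac1{4p},\qquad \eta_i=0\ \text{ if }2i+1\text{ is light}.$$
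With $\rho=r/p$, define
$$\begin{aligned}
y'_{2i}&=\tfrac1p-\rho\varepsilon_i, & y'_{2i+1}&=0,\\
y''_{2i}&=\tfrac1p+(1-\rho)(\varepsilon_i-\eta_i),\qquad & y''_{2i+1}&=(1-\rho)\eta_i.
\end{aligned}$$
Both vectors are nonnegative, and $y''_{2i}\ge1/(4p)$. Their totals are $y'(V)=\delta$ and $y''(V)=\delta+1$.

Every interval of $2p-1$ nodes arises from some $B=\{2(i-p+1),\dots,2i+1\}$ by deleting the first or the last node. We have
$$y'(B)=1-\rho\eta_i,\qquad y''(B)=1+(1-\rho)\eta_i,$$
and both end nodes of $B$ have $y''$-value at least $(1-\rho)\eta_i$. So $y'$ and $y''$ satisfy all interval constraints, and they lie in $\mathrm{STAB}(W)$ by Lemma 2. However, $y=(1-\rho)y'+\rho y''$ satisfies
$$cy=cx^0+\rho(1-\rho)\sum_{i=0}^{q-1}\eta_i(c_{2i+1}-c_{2i})\ge cx^0>b.\qquad\square$$

**Theorem 5** *Let $0<r<p$ and $\delta\ge9p$. Then inequality (2) has length at least*
$$\Big(1-\frac{9p}{\delta}\Big)\frac{r(p-r)}p .$$

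**Proof:** Let $\mathrm{QSTAB}(W)=P_0\supseteq\dots\supseteq P_T$ be a derivation of (2). Put $N=\delta-8p$, and let $C$ be the convex hull of the stable sets of size $\delta$. Every $P_t$ contains $C$. Starting from $x^0$, we construct points
$$x^t=\lambda_tx^0+(1-\lambda_t)y^t\in P_t,\qquad y^t\in C,\quad \lambda_t\in[0,1],\quad \lambda_t\ge1-t/N.$$

Let $cx\le b$ be the $t$-th cut. If $x^{t-1}$ satisfies it, put $x^t=x^{t-1}$. Otherwise $x^0$ violates it, because $y^{t-1}$ does not. Let $\chi^S$ be the incidence vector of the set given by Lemma 4, and put
$$x^t=\Big(1-\frac1N\Big)x^{t-1}+\frac1N\chi^S\in P_{t-1}.$$
By the definition of a cut, $cx^{t-1}-b<1$. Since $c(S)-b\le-N$, we get $cx^t<b$, so $x^t\in P_t$. The weight of $x^0$ has dropped by at most $1/N$.

On $C$ we have $z=0$, and therefore $f\ge-\delta$. As (2) holds on $P_T$,
$$0\ge f(x^T)\ge\gamma-\frac TN(\gamma+\delta).$$
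Using $\gamma\le p$, we obtain $T\ge\gamma(\delta-8p)/(\delta+p)\ge\gamma(1-9p/\delta)$. □

**Corollary 6** *Let $0<r<p$ be coprime and let $\delta\ge3p^3$. Then (2) is a facet of a web, and its length $\ell$ satisfies*
$$\frac m2\le\Big\lceil\frac{r(p-r)}p\Big\rceil\le\ell\le m.$$
*If $m<\sqrt p$, then $\ell=\min\{r,p-r\}$.*

**Proof:** Lemmas 1 and 3 give the upper bound and the facet property. Since $\gamma\le p/4$, Theorem 5 gives $\ell\ge\gamma-3/(4p)$. Both $p\ell$ and $p\gamma$ are integers, so $\ell\ge\gamma$. The remaining claims follow from $\gamma=m-m^2/p$ and $m\le p/2$. □

Taking $p=m^2+1$ and $r\in\{m,p-m\}$ shows that each of the bounds $r$ and $p-r$ is attained, for every positive value, as the length of a facet of a web.

**Clique family inequalities associated with subwebs.** The bounds of Corollary 6 are furthest apart when $r$ is close to $p/2$. We now show that there the lower bound is the correct one.

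Let $v_i$, $i\in\mathbb Z_q$, be distinct nodes of $W_n^k$ in cyclic order, where $q\ge2p$. Suppose that each clique $K_i=\{v_i,\dots,v_i+k-1\}$ contains exactly $p$ of them, namely $v_i,\dots,v_{i+p-1}$. For $\mathcal Q=\{K_i\}$, the inequality $(\mathcal Q,p)$ is *associated with the subweb* $W_q^p$. Inequality (2) is of this kind, and so are all non-rank facets of webs [14].

**Theorem 7** *Let $(\mathcal Q,p)$ be associated with a subweb of a web, let $r\ge1$, and put $\Delta=|p-2r|$. Then $(\mathcal Q,p)$ has Chvátal-rank at most $\Delta+1$ and length at most $m/2+\Delta+\sqrt p+3$.*

**Proof:** Let $B_i=\{v_i,\dots,v_{i+1}-1\}$. Then $K_i=(B_i\cup\dots\cup B_{i+p-1})\setminus D_i$ for some $D_i\subset B_{i+p-1}$. The set $V_{p-1}$ is the disjoint union of the $D_i$, and $V_p$ consists of all other nodes. For $x\in\mathrm{QSTAB}(W_n^k)$, the quantities
$$\xi_i=x(B_i),\qquad w_i=x(D_i),\qquad s_i=1-x(K_i)$$
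are nonnegative and satisfy
$$\xi_i+\dots+\xi_{i+p-1}=1+w_i-s_i,\qquad w_i\le\xi_{i+p-1}. \tag{5}$$
Furthermore, $\sum_iw_i=az-f$ and $\sum_is_i=r(1-z)-f$. For $0\le i<m$, put
$$Y_i=\sum_{t=0}^{2\delta}w_{i+tp},\qquad U_i=\sum_{t=0}^{2\delta}s_{i+tp},\qquad
\sigma_i=\begin{cases}Y_i-z&\text{if }r\le a,\\ U_i-(1-z)&\text{if }r>a.\end{cases}$$

*A first family of cuts.* Sum the equations in (5) for $i,i+p,\dots,i+2\delta p$. The left side consists of $(2\delta+1)p=2q+a-r$ consecutive terms $\xi_j$, and any $2q$ consecutive terms sum to $2\delta+2z$. Hence $Y_i-U_i\ge2z-1$ if $r\le a$, and $Y_i-U_i\le2z-1$ if $r>a$. In both cases,
$$\sigma_i+z\ge Y_i\ge0,\qquad \sigma_i+1-z\ge U_i\ge0. \tag{6}$$
Thus $\sigma_i\ge-1/2$. As $\sigma_i$ has integer coefficients, $\sigma_i\ge0$ is a cut.

The indices $i+tp$ with $0\le i<m$ and $0\le t\le2\delta$ are distinct modulo $q$. Indeed, their representatives in $[0,q)$ are $i+tp$ for $t\le\delta$ and $i+a+(t-\delta-1)p$ for $t>\delta$, and we have $i<a\le i+a<p$. It follows that
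$$f+\sum_{i<m}\sigma_i\le\begin{cases}\Delta z&\text{if }r\le a,\\ \Delta(1-z)&\text{if }r>a.\end{cases} \tag{7}$$
So $[0,\Delta]$ or $[\Delta,0]$, respectively, holds after one round. Lemma 1 gives the bound on the rank.

*A second family of cuts.* Let $0\le i<l<j<m$. We claim that, once $\sigma_l\ge0$ has been added,
$$\sigma_i+\sigma_j+\xi_i+\dots+\xi_{j-1}\ge0 \tag{8}$$
is a cut. Put $M_t=\xi_{i+tp}+\dots+\xi_{j-1+tp}$, and suppose that the left side of (8) is at most $-1$ at some point of the current polytope. Then
$$(\sigma_i+1-z)+(\sigma_j+z)+M_0\le0.$$
By (6), all three terms vanish. Hence $U_i=Y_j=M_0=0$ and $\sigma_i+\sigma_j=-1$. For $0\le t\le2\delta$, (5) now gives
$$M_{t+1}-M_t=(w_{j+tp}-s_{j+tp})-(w_{i+tp}-s_{i+tp})=-s_{j+tp}-w_{i+tp}.$$
Since all $M_t$ are nonnegative, we get $M_0=\dots=M_{2\delta+1}=0$ and $Y_i=U_j=0$.

Next, $w_{l+tp}\le\xi_{l-1+(t+1)p}\le M_{t+1}=0$. The sums in (5) for the indices $l+tp$ and $i+tp$ differ only in terms of $M_t$ and $M_{t+1}$, so they are equal. This gives $s_{l+tp}=0$. Therefore $Y_l=U_l=0$ as well, and $\sigma_l=\sigma_i=\sigma_j=-1/2$. This contradicts $\sigma_l\ge0$ and proves the claim.

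*Counting the cuts.* Let $h=\lceil\sqrt{m/8}\,\rceil\le m$. Partition $\{0,\dots,m-1\}$ into $g\le m/(2h+1)+2$ intervals, each of odd size at most $2h+1$. In an interval with center $l$, add $\sigma_l\ge0$ and then the cuts (8) for the pairs $(l-1,l+1),(l-2,l+2),\dots$ in that interval. This takes $(m+g)/2$ cuts in total.

In the sum of these cuts, each $\sigma_i$ occurs once and each $\xi_i$ with $i\le m-2$ at most $h$ times. Since $\xi_0+\dots+\xi_{m-2}\le x(K_0)\le1$, we obtain $\sum_{i<m}\sigma_i\ge-h$. By (7), this yields $[h,h+\Delta]$ if $r\le a$, and $[h+\Delta,h]$ otherwise. As $h\le m$, Lemma 1 applies, and the length is at most
$$\frac{m+g}2+2h+\Delta\le\frac m2+\frac m{4h}+1+2h+\Delta\le\frac m2+\Delta+\sqrt{2m}+3.$$
Finally, $2m\le p$. □

Since $\Delta=p-2m$, Lemma 1 and Theorem 7 bound the length, and hence the rank, of every inequality associated with a subweb by $2p/5+\sqrt p+3$. So these inequalities do not reach the value $p/2$ suggested in [11] when $p$ is large. In the balanced case, rank and length are far apart.

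**Corollary 8** *Let $p\ge3$ be odd and $r=(p\pm1)/2$. Then (2) is a facet of Chvátal-rank at most two. If $\delta\ge3p^3$, its length lies between $p/4$ and $p/4+\sqrt p+4$. If $\delta=18p$, its length is at least $p/9\ge\sqrt n/55$, where $n=2q$ is the number of nodes.*

**Proof:** We have $\gcd(p,r)=1$ and $\Delta=1$, so Lemma 3 and Theorem 7 give the facet property and the upper bounds. Further, $\gamma=p/4-1/(4p)$. As $p$ is odd, $\lceil\gamma\rceil\ge p/4$, and Corollary 6 gives the first lower bound. For $\delta=18p$, Theorem 5 gives length at least $\gamma/2\ge p/9$, and $n\le37p^2$. □

**Consequences for quasi-line graphs.** The facets (2) occur, after lifting, in every web with large clique number and large stability number.

**Theorem 9** *Every web has a facet of length at least $\lfloor\min\{\alpha,\omega\}/360\rfloor$.*

**Proof:** Let the web be $W_n^k$, and put $\beta=n/k$ and $\mu=\min\{\alpha,\omega\}$. We may assume $\mu\ge360$. Let $p$ be the largest odd integer not exceeding $\mu/24$. Then $p\ge3$ and $p\ge\mu/40$.

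The interval $[\beta(p-\frac34),\beta(p-\frac12)]$ has length $\beta/4\ge p$, so it contains an integer $q\equiv(p-1)/2\pmod p$. As $k-1\ge4(p-1)$, we have
$$n\,\frac{2p-2}{k-1}\le2q\le n\,\frac{2p-1}{k}.$$
This is Trotter's condition [15] for $W=W_{2q}^{2p-1}$ to be an induced subgraph of $W_n^k$. Explicitly, in the sequence of nodes $\lfloor jn/(2q)\rfloor$, any $2p-2$ steps advance by at most $k-1$ and any $2p-1$ steps by at least $k$.

Moreover, $\delta=\lfloor q/p\rfloor\ge\lfloor3\beta/4\rfloor\ge18p$. By Lemma 3 and Theorem 5, (2) is a facet of $W$ of length at least $p/9\ge\mu/360$.

Setting the variables outside $W$ to zero turns $\mathrm{STAB}(W_n^k)$ into $\mathrm{STAB}(W)$. Hence some facet of $W_n^k$ restricts to a positive multiple of (2). The same substitution turns $\mathrm{QSTAB}(W_n^k)$ into $\mathrm{QSTAB}(W)$ and cuts into cuts. So this facet has length at least that of (2). □

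For the converse we use three published results. The *fuzzy circular interval graphs* of [3] enter only through (B) and (C).

- **(A)** Every facet of a quasi-line graph is a nonnegativity constraint, a clique constraint or a clique family inequality [6].
- **(B)** If a connected quasi-line graph is not a fuzzy circular interval graph, then all its facets other than the nonnegativity constraints have 0/1 coefficients, up to scaling ([3]; see also [6]).
- **(C)** Every facet of a fuzzy circular interval graph $H$ is also a facet of a circular interval graph obtained from $H$ by deleting edges [6].

**Theorem 10** *Every facet of a quasi-line graph $G$ with $n$ nodes has length at most $\min\{\alpha(G),\,2\omega(G),\,\sqrt n+1\}$.*

**Proof:** Consider a facet of length at least two. By (A) and Lemma 1, it has the form (1) with $r,a\ge2$, and it suffices to bound $a$. We have $V_{p-1}\ne\emptyset$, since otherwise (1) is equivalent to $z\le0$, which is a cut by $[r,0]$.

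By $[0,a]$ and $[r,0]$, every root has $z\in\{0,1\}$. If all roots had $z=0$, they would satisfy $x(V_{p-1})=0$, and the facet would be a nonnegativity constraint. If all had $z=1$, the facet would be induced by $[r,0]$. In either case its length would be zero, so both values occur.

A root with $z=1$ has $a$ nodes in $V_{p-1}$, whence
$$a\le\delta+1\le\alpha(G). \tag{9}$$
A root with $z=0$ has $\delta\ge1$ nodes in $V_p$. Thus both coefficients $a$ and $a-1$ occur in (1).

Let $H$ be the subgraph induced by $V'=V_p\cup V_{p-1}$, and let $n'=|V'|$. Then (1) is a facet of $H$ with full support, so $H$ is connected. By (B) and (C), inequality (1) is valid for a spanning circular interval subgraph $H'$ of $H$, with interval family $\mathcal I$. We claim that
$$a\delta\le n'. \tag{10}$$
To prove this, we use the negative-cycle method of [6].

Let $R$ be the convex hull of the stable sets of $H'$ of size $\delta$ or $\delta+1$. It contains all roots of (1) in $H$. It also contains a set with $f<0$, obtained by removing a node from a root of size $\delta+1$. Hence $R$ is full-dimensional and (1) is a facet of $R$.

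By Lemma 2, a point $x$ with $0\le z\le1$ lies in $R$ exactly if there is a vector $y$ with $y(V')=(\delta+1)z$ such that
$$y\ge0,\qquad y(I)\le z\quad(I\in\mathcal I), \tag{11}$$
$$x-y\ge0,\qquad (x-y)(I)\le1-z\quad(I\in\mathcal I). \tag{12}$$
Number the nodes $0,\dots,n'-1$ in cyclic order, and put $F_v=y_0+\dots+y_{v-1}$. The sum of $y$ over a cyclic interval is a difference $F_v-F_u$, plus $(\delta+1)z$ if the interval contains the last node. For fixed $x$, (11) and (12) therefore form a system of difference constraints on $n'$ potentials. It is solvable exactly if no simple directed cycle has negative length.

A simple cycle uses at most $n'$ constraints. Let those from (11) sum to $A_1y\le n_1z$, and those from (12) to $A_0(x-y)\le n_0(1-z)$. Here $A_0,A_1$ are integral row vectors, $n_1\le n'$, and $A_1x\le n_1$ is valid for $\mathrm{STAB}(H')$. Since the potentials cancel along the cycle, all entries of $A_1-A_0$ equal the same integer $w$. The condition given by the cycle is thus
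$$\Lambda(x):=n_1z+n_0(1-z)-A_0x-w(\delta+1)z\ge0.$$

These finitely many inequalities, together with $0\le z\le1$, describe $R$. As (1) has two different coefficients, it is not one of the bounds on $z$. Hence $\Lambda=-\kappa f$ for some cycle and some $\kappa>0$. Both $\kappa a$ and $\kappa(a-1)$ are integers, so $\kappa\ge1$.

At a root $x$ with $z=0$, the equation $\Lambda(x)=0$ gives $A_0x=n_0$, and so $n_1\ge A_1x=n_0+w\delta$. Evaluating $\Lambda$ at the origin, where $z=-\delta$, we obtain
$$a\delta\le\kappa a\delta=\Lambda(0)=n_1-(\delta+1)(n_1-n_0-w\delta)\le n_1\le n'.$$
This proves (10).

By (9) and (10), $a(a-1)\le n$, so $a\le\sqrt n+1$. Finally, $H$ has maximum degree at most $2\omega(G)-2$, and hence a stable set $S$ with $|S|\ge n'/(2\omega(G)-1)$. By (1) and (10), $(a-1)|S|\le n'$, which gives $a\le2\omega(G)$. □

Applying Theorem 9 to $W_n^k$ with $k=\lfloor\sqrt n\rfloor$, we conclude:

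**Corollary 11** *For $n\ge4$, the largest length of a facet of an $n$-node quasi-line graph lies between $\lfloor\sqrt n/360\rfloor$ and $\sqrt n+1$. The same holds for $n$-node webs.*

For facets associated with subwebs and coprime $p,r$, Corollary 6 and Theorem 7 show that the worst-case length is $(1+o(1))\,r(p-r)/p$ when $r/p$ tends to $0$, $\frac12$ or $1$ and $p\to\infty$. For other ratios, they determine it within a factor two. The exact constant for these ratios remains open.
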